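# THE ASYMPTOTICALLY BEST ORACLE CONSTANT FOR CHOOSING A RIDGE PARAMETER WHEN THE VARIANCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Let $y=X\beta+\varepsilon$ have independent Gaussian errors of unknown variance $\sigma^2$, where $X$ has rank $p$ and $m=n-p\ge1$. We seek the least $I$ for which some data-based ridge parameter has total expected predictive squared error at most $I$ times that of the best fixed parameter, plus $K\sigma^2$, for all $\beta$ and $\sigma^2$. As $m$, $K$ and $p/K$ tend to infinity, this constant is asymptotic, uniformly in $X$, to

$$1\Big/\min_\lambda\Big\{1-\frac2p\operatorname{Tr}A(\lambda)+\frac{J}{J-1}\,\frac1p\operatorname{Tr}A^2(\lambda)\Big\}.$$

Here $A(\lambda)$ is the ridge influence matrix and $m/J$ is the lower $K/p$ quantile of $\chi^2_m$. The lower bound holds for all estimators. The upper bound is attained by testing between the criteria of Rice and Mallows, and is not in general attained by generalized cross-validation. For polynomially decaying eigenvalues and slowly growing $K$, the formula gives the exact multiple of $\log p$ residual degrees of freedom at which $I\to1$ becomes possible. Its relative error contains a term $m^{-1/4}$, and an example shows that this exponent is sharp for rules that select a ridge parameter.

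## 1. Introduction

We work with the model

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$

with $X$ fixed and $\beta,\sigma^2$ unknown. Let $p$ be the rank of $X$, let $m=n-p\ge1$, and let $S$ be the residual mean square. The ridge fit is $A(\lambda)y$, where $A(\lambda)=X(X^TX+n\lambda I)^{-1}X^T$ and the values at $\lambda=0,\infty$ are defined as limits. Normalizing by $p$, put

$$\mu_k(\lambda)=\frac1p\operatorname{Tr}A^k(\lambda),\qquad T(\lambda)=\frac1p\|A(\lambda)y-X\beta\|^2,\qquad r=\min_\lambda ET(\lambda).$$

Golub, Heath and Wahba [6] recommended generalized cross-validation (GCV) partly because it needs no estimate of $\sigma^2$, and so remains available when $m$ is small. They showed that the expected GCV function has a minimizer at which $ET/r$ is near 1, when $p/n$ is small or when $X$ is ill conditioned and $\beta$ is restricted. We ask how far a guarantee of this kind can be carried, by any method, when $m$ may be small and $\beta$ is unrestricted.

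Consider the requirement, on an estimator $\hat g$ of $X\beta$, that

$$\frac1pE\|\hat g-X\beta\|^2\le I\,r+\frac{K\sigma^2}{p}\qquad\text{for all }\beta\text{ and }\sigma^2>0. \tag{1.1}$$

Let $I^*(X,K)$ be the infimum of the $I\ge0$ attainable with $\hat g=A(\hat\lambda)y$ for a data-based $\hat\lambda$. Let $I_*(X,K)$ be the infimum over all estimators.

Write $\alpha=K/p$ and $F(x)=P(\chi^2_m/m\le x)$, and define $J$ by $F(1/J)=\alpha$. Thus $JS$ is the usual upper confidence limit for $\sigma^2$ at level $1-\alpha$. Define

$$G(x)=1\Big/\min_\lambda\Big\{1-2\mu_1(\lambda)+\frac{x}{x-1}\mu_2(\lambda)\Big\}\quad(x>1), \tag{1.2}$$

and $G(x)=1$ for $x\le1$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Our main result is that there is an absolute constant $K_0$ such that, for every $X$, every $m\ge1$ and $K_0\le K\le p/4$,

$$\max\Big\{c,\ 1-Cm^{-1/4}-C\sqrt{\tfrac Kp}\Big\}\le\frac{I_*(X,K)}{G(J)}\le\frac{I^*(X,K)}{G(J)}\le1+C\Big(m^{-1/4}+\frac1K+\frac Kp\Big). \tag{1.3}$$

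So $G(J)$ is asymptotically the exact constant when $m,K,p/K\to\infty$. For bounded $m$ we determine the constant only up to an absolute factor. The value $G(J)$ lies between $\max(1,J-1)$ and $J$. Ill conditioning can therefore lower it by at most 1, but that can be enough to make an efficient choice of $\lambda$ possible.

When $\sigma^2$ is known there is no such obstruction. Li [10] proved the asymptotic optimality of Mallows' $C_L$ [11], and Kneip's inequality [9] gives (1.1) with $I=1+C/K$. Bellec and Yang [3] reach $I=1$ with bounded $K$ by averaging ridge fits.

For unknown $\sigma^2$, Li [10] proved the optimality of GCV under an eigenvalue condition and gave a counterexample without it. Arlot and Bach [1] obtain a leading constant near 1, assuming that some member of the family has both small bias and few degrees of freedom. Golubev [7] treats ordered smoothers with the parameter bounded away from interpolation. The closest upper bounds we know are those of Baraud, Giraud and Huet [2] for projection estimators. These allow very few residual degrees of freedom, with penalties built from $\chi^2$ tails, but do not identify the best constant.

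The closest lower bound we know is Verzelen's [13] (see also [5, Proposition 2.2]). It shows that, for certain designs, one cannot adapt to both sparsity and variance in ultra-high dimension. We borrow from that work the idea of disguising signal as noise, and we use a change of measure in the manner of Brown and Low [4]. What is new here is the exact constant for each design, a rule that attains it, and the order of the error in $m$.

The singular value decomposition reduces the data to

$$z=\theta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_p),$$

and $m$ independent $\mathcal N(0,\sigma^2)$ residual coordinates with mean square $S$. The vector $\theta$ represents $X\beta$ and ranges over $\mathbb R^p$. The ridge fit multiplies $z_i$ by $a_i(\lambda)=d_i/(d_i+n\lambda)$, where the $d_i$ are the nonzero eigenvalues of $X^TX$. We set

$$D(\lambda)=\frac1p\sum(1-a_i)^2=1-2\mu_1+\mu_2,\qquad Q(\lambda)=\frac1p\sum(1-a_i)^2z_i^2 .$$

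Section 2 explains the origin of $G(J)$ and defines the rule. Section 3 proves (1.3) and gives two examples. Section 4 covers principal components and nested subsets. Section 5 shows that the exponent $1/4$ cannot be raised.

## 2. A Choice of λ Based on a Test for White Noise

Suppose that $\sigma^2=t\le1$ and $\theta\sim\mathcal N(0,(1-t)I_p)$. Then $z\sim\mathcal N(0,I_p)$ for every $t$, and only $S$ carries information about $t$. To keep its error below $\alpha$ when $t=1$, an estimator must shrink nearly to zero until $S$ falls to about $1/J$. It then loses a white signal whose variance is $s=J-1$ times that of the noise. Against such a signal the best fixed ridge fit has error $\sigma^2H(s)$, where

$$H(s)=\min_\lambda\{\mu_2+sD\}=\frac{s}{G(1+s)} .$$

The ratio of the two errors is $G(J)$. This suggests a rule that makes the same sacrifice only when the data look like white noise apart from a few leading components.

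Let $L\ge2$ be an absolute constant, to be fixed in the proof of Theorem 2, and put

$$\delta=\tfrac18m^{-1/4},\qquad \tau=\exp(Lm^{-1/4}),\qquad \omega=\exp(-L\sqrt m/4),\qquad M=(1+\delta)\tau J .$$

Let $\lambda_R$ minimize Rice's criterion [12], $Q/(1-2\mu_1)$, over $\{\lambda:\mu_1<1/2\}$, and let $u$ be the minimum value. Let $\lambda_C$ minimize Mallows' criterion $Q+2S\mu_1$. Both minima exist almost surely, and ties go to the largest $\lambda$. We *accept* $\lambda_R$ if

$$\text{(a)}\ \ u\le MS,\qquad\qquad\text{(b)}\ \ Q(\lambda)\ge u\,\{D(\lambda)-\delta^2\}\ \text{ for all }\lambda .$$

The rule is $\hat\lambda=\lambda_R$ on acceptance and $\hat\lambda=\lambda_C$ otherwise.

Condition (a) says that $S$ does not refute $u$ as the value of $\sigma^2$. Condition (b) says that no ridge fit leaves much less residual than it would from white noise of variance $u$. The quantity $1-D$ appearing in it is the minimal penalty of [1]. The rule is built to establish attainability, and we have not tuned its constants for practical use.

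We need some facts about $F$ and $G$. Let $h(x)=\log x+1/x-1$.

**Lemma 1.** *For $0<x\le1$ and $v\ge1$,*

$$v^{-m/2}F(x)\le F(x/v)\le e^{-mh(v)/2}F(x).$$

*In particular $F(x/\tau)\le\omega F(x)$. If $\alpha\le1/4$, then $J>1$,*

$$h(J)\le\frac2m\log\frac1\alpha,\qquad\text{and}\qquad \tfrac14\alpha^{-2/m}\le J\le e\,\alpha^{-2/m}. \tag{2.1}$$

*Proof.* A change of variable in the $\chi^2$ density gives

$$F(x/v)=v^{-m/2}\int_0^xe^{mt(1-1/v)/2}\,dF(t),$$

and the first assertion follows. Since $h(e^t)\ge t^2/(2+t)$ for $t\ge0$, we have $mh(\tau)\ge L^2\sqrt m/(2+L)\ge L\sqrt m/2$. For the rest, use $1/2\le F(1)\le1$ and take $x=1$, $v=J$. ∎

**Lemma 2.** *We have $s/(1+s)\le H(s)\le\min(s,1)$, and hence $\max(1,x-1)\le G(x)\le x$ for $x\ge1$. The function $G$ is nondecreasing and has Lipschitz constant at most 4.*

*Proof.* The lower bound on $H$ follows from $a^2+s(1-a)^2\ge s/(1+s)$. The upper bound follows on taking $\lambda=\infty$ and $\lambda=0$. Monotonicity is clear from (1.2).

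Let $0<s<s'$, and evaluate $\mu_1,\mu_2,D$ at a $\lambda$ that attains $H(s')$. From $\mu_2+s'D\le s'$ we get $(1+s')\mu_2\le2s'\mu_1\le2s'\sqrt{\mu_2}$, so $\mu_2\le4H(s')^2$. Also $\mu_2+sD\ge(s/s')H(s')$. Therefore

$$G(1+s')-G(1+s)\le\frac{s'}{\mu_2+s'D}-\frac{s}{\mu_2+sD}=\frac{(s'-s)\mu_2}{H(s')(\mu_2+sD)}\le4(s'-s)\frac{s'}{s}.$$

Subdividing $[s,s']$ removes the factor $s'/s$. Finally, $G$ is continuous at 1 because $1\le G(x)\le x$. ∎

## 3. Lower and Upper Bounds

**Theorem 1.** *Let $m\ge1$ and $0<\alpha\le1/4$. If any estimator satisfies (1.1), then*

$$I\ge(1-3\sqrt\omega-\sqrt\alpha)\,G(J/\tau^2).$$

*Proof.* Projection on the range of $X$ does not increase the error, so we may consider an estimator $\hat\theta$ of $\theta$. For $0<t\le1$ let $P_t$ be the model with $\sigma^2=t$ and $\theta\sim\mathcal N(0,(1-t)I_p)$, and put $s=(1-t)/t$. Under $P_t$ we have $z\sim\mathcal N(0,I_p)$ and $E_t(\theta\mid y)=(1-t)z$, and $S$ is independent of $(\theta,z)$.

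The prior mean of $r$ is at most $\min_\lambda\{(1-t)D+t\mu_2\}=tH(s)$. So (1.1) gives

$$\frac1pE_t\|\hat\theta-\theta\|^2\le t\{IH(s)+\alpha\},\qquad E_1\|\hat\theta\|^2\le\alpha p. \tag{3.1}$$

The Bayes risk per coordinate is $t(1-t)$, and $H\le1$. Letting $t\to0$ shows that $I\ge1-\alpha$. This proves the theorem when $J/\tau^2\le1+\sqrt\alpha$, for then $G(J/\tau^2)\le1+\sqrt\alpha$.

Otherwise take $t=\tau^2/J$, so that $s>\sqrt\alpha$. Put $b=\tau/J<1$ and $B=\{S\ge b\}$. By Lemma 1,

$$P_t(B^c)=F(1/\tau)\le\omega,\qquad \alpha=F(b/\tau)\le\omega F(b).$$

The likelihood ratio of $y$ under $P_t$ relative to $P_1$ is a decreasing function $\Lambda(S)$ of $S$ alone. Hence $\Lambda(b)F(b)\le P_t(S\le b)\le1$, and $\Lambda(S)\le\omega/\alpha$ on $B$. With (3.1) this gives $E_t[\|\hat\theta\|^21_B]\le\omega p$.

By the Cauchy–Schwarz inequality,

$$\begin{aligned}E_t\|\hat\theta-\theta\|^2&\ge E_t\big[1_B(\|\theta\|^2-2\hat\theta^T\theta)\big]\\&=(1-t)\big\{pP_t(B)-2E_t[1_B\hat\theta^Tz]\big\}\ \ge\ (1-t)\,p\,(1-3\sqrt\omega).\end{aligned}$$

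Comparison with (3.1) yields $s(1-3\sqrt\omega)\le IH(s)+\alpha$. Thus $I\ge(1-3\sqrt\omega-\alpha/s)\,G(1+s)$, and $\alpha/s<\sqrt\alpha$. ∎

*Remark.* If $m=0$, no finite $I$ is possible for any $K<p$. The law of $y$ then does not depend on $t$, so $E_t\|\hat\theta\|^2\le K$ for all $t$. But as $t\to0$, (3.1) forces $E_t\|\hat\theta-\theta\|^2\to0$, while $E_t\|\theta\|^2\to p$. Some restriction on $\beta$, such as the one made in [6] for $p>n$, is therefore unavoidable.

**Theorem 2.** *There are absolute constants $L$, $C_0$ and $C$ such that, for every $X$ with $m\ge1$, every $0<\alpha\le1/4$, every $\eta\in[\delta,1/8]$ and all $\beta,\sigma^2$, the rule of Section 2 satisfies*

$$ET(\hat\lambda)\le\Big\{1+C\Big(\eta+\frac1{p\eta}\Big)\Big\}G(J)\,r+\sigma^2\Big(\frac\alpha2+\frac{C_0}{p\eta}\Big).$$

The rule is scale invariant, so we take $\sigma=1$. Write

$$R(\lambda)=ET(\lambda),\qquad S_0=\frac1p\sum\xi_i^2,\qquad N(\lambda)=Q(\lambda)-S_0\{1-2\mu_1(\lambda)\}.$$

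Note that $\mu_1^2\le\mu_2\le R$ and $r\le R(0)=1$. The first of two further lemmas is a maximal inequality for ordered processes, of the kind used in [3, 7, 9].

**Lemma 3.** *For each $0<\eta\le1$ there is a random variable $\zeta_\eta\ge0$, independent of $S$, with $E\zeta_\eta\le C/(p\eta)$, such that for all $\lambda$*

$$|T-R|\le\eta R+\zeta_\eta,\qquad |N-R|\le\eta R+\zeta_\eta,\qquad (S_0-1)^2\le\eta\,\zeta_\eta .$$

*Proof.* For $k=1,2$ let $Z_k=\sum a_i^k(\xi_i^2-1)$ and $Y_k=\sum(1-a_i)^k\theta_i\xi_i$. Expanding the squares gives

$$p(T-R)=Z_2-2Y_1+2Y_2,\qquad p(N-R)=Z_2-2Z_1+2Y_2+2p\mu_1(S_0-1).$$

Each of the four processes has the form $W=\sum v_i\chi_i$. The $\chi_i$ are independent and centered, with bounded fourth moments. The vector $v=v(\lambda)$ is nonnegative, runs over a set that is totally ordered coordinatewise, and satisfies $\|v\|^2\le pR(\lambda)$.

Add line segments to make this set a monotone curve starting at 0, and parametrize it by $t=\|v\|^2$. If $0\le v\le v'$, then $\|v'-v\|^2\le\|v'\|^2-\|v\|^2$. Hence $E\{W(t)-W(t')\}^4\le C|t-t'|^2$. Dyadic chaining now gives

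$$\Big(E\sup_{t\le t_0}W(t)^4\Big)^{1/4}\le C\sum_{j\ge0}\{2^j(2^{-j}t_0)^2\}^{1/4}\le C\sqrt{t_0}.$$

For $x>0$, split the range of $t$ at the points $2^jx/\eta$. By Markov's inequality,

$$P\Big(\sup_t\{|W(t)|-\eta t\}>x\Big)\le\sum_{j\ge0}P\Big(\sup_{t\le2^jx/\eta}|W(t)|>2^{j-1}x\Big)\le\frac{C}{(\eta x)^2}.$$

So $E\sup_t\{|W(t)|-\eta t\}_+\le C/\eta$.

Apply this to the four processes with $\eta/10$ in place of $\eta$. For the remaining term use $2\mu_1|S_0-1|\le\eta R/2+2(S_0-1)^2/\eta$ and $E(S_0-1)^2=2/p$. We may take $\zeta_\eta$ to be $2(S_0-1)^2/\eta$ plus $2/p$ times the sum of the four suprema. ∎

**Lemma 4.** *Let $0<\eta\le1/8$ and $w>0$. Suppose that, at some $\lambda$,*

$$\rho\ge\mu_2\qquad\text{and}\qquad\rho\ge(1+w)(\mu_2-\eta^2)_++w(1-2\mu_1).$$

*Then $\rho\ge(1-4\eta)H(w)$.*

*Proof.* Suppose first that $w\le\eta$, and put $x=(\mu_1-\eta)_+$. Then $(\mu_2-\eta^2)_+\ge x^2$ and $\mu_1\le x+\eta$, so

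$$\rho\ge x^2+w(1-2\eta-2x)\ge w(1-2\eta-w)\ge(1-3\eta)H(w).$$

For the other two cases we use the following consequence of the second hypothesis:

$$\rho\ge\mu_2-\eta^2+w(D-\eta^2). \tag{3.2}$$

If $\eta\le w\le1/\eta$, then $(1+w)^2/w\le4/\eta$. By Lemma 2, $\eta^2(1+w)\le4\eta H(w)$, and (3.2) gives the claim.

If $w\ge1/\eta$, combine (3.2) with $\rho\ge\mu_2$ to get

$$\rho\ge\mu_2-\eta^2+w(D-\eta^2)_+\ge\mu_2+D/\eta-2\eta\ge H(1/\eta)-2\eta\ge1-3\eta .$$

This suffices, since $H(w)\le1$. ∎

*Proof of Theorem 2.* Let $\lambda^0$ minimize $R$, and write $\zeta=\zeta_\eta$. The constants in Steps 1–3 do not depend on $L$.

*Step 1: the error of $\lambda_C$.* This parameter minimizes $N+2(S-S_0)\mu_1$. For every $\lambda$,

$$2|S-S_0|\mu_1\le\eta R+\frac{(S-S_0)^2}\eta\le\eta R+2\zeta+\frac{2(S-1)^2}\eta .$$

Comparing $\lambda_C$ with $\lambda^0$ and using Lemma 3, we obtain

$$(1-2\eta)R(\lambda_C)\le(1+2\eta)r+6\zeta+4(S-1)^2/\eta .$$

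Hence

$$T(\lambda_C)\le(1+C\eta)r+C\zeta+C(S-1)^2/\eta. \tag{3.3}$$

*Step 2: the error of $\lambda_R$ on acceptance.* Put $w=u-S_0$. For every $\lambda$,

$$N=\{Q-u(1-2\mu_1)\}+w(1-2\mu_1). \tag{3.4}$$

The term in braces is nonnegative, by the definition of $u$ if $\mu_1<1/2$ and trivially otherwise. It vanishes at $\lambda_R$. Thus $N(\lambda_R)\le w_+$, and

$$T(\lambda_R)\le(1+C\eta)w_++C\zeta. \tag{3.5}$$

If $r\le1/16$, then $\mu_1(\lambda^0)\le1/4$. In that case (3.4) at $\lambda^0$ gives

$$w_+\le2\{(1+\eta)r+\zeta_\eta\}. \tag{3.6}$$

This last bound holds for every $\eta\in(0,1]$, with or without acceptance.

Now suppose that $\lambda_R$ is accepted. By (b) and $\eta\ge\delta$, the term in braces is at least $u(\mu_2-\eta^2)_+$. We have $u=1+w+(S_0-1)$, and at $\lambda^0$

$$|S_0-1|\mu_2\le\eta\mu_2^2+(S_0-1)^2/\eta\le\eta r+\zeta .$$

So, when $w>0$, the hypotheses of Lemma 4 hold at $\lambda^0$ with $\rho=(1+2\eta)r+2\zeta$. Consequently

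$$w_+\le G(1+w)\,\rho/(1-4\eta).$$

By (a), $1+w\le MS+1-S_0$. Lemma 2 then gives

$$G(1+w)\le\Gamma+4(1-S_0)_+,\qquad\text{where }\ \Gamma=G(J)+4(MS-J)_+\ge1 .$$

Since $(1-S_0)_+\le1$ and $(1-S_0)_+r\le\eta r+\zeta$, we conclude that

$$w_+\le(1+C\eta)\Gamma r+C\Gamma\zeta. \tag{3.7}$$

We next remove the factor $\Gamma$ from the last term. If $r>1/16$, then $\Gamma\zeta\le16\zeta\Gamma r$. If $\Gamma\le2$, then $\Gamma\zeta\le2\zeta$. If $r\le1/16$ and $\Gamma>2$, we use (3.6) instead of (3.7). In all three cases (3.5) yields, on acceptance,

$$T(\lambda_R)\le(1+C\eta+C\zeta)\,\Gamma r+C\zeta. \tag{3.8}$$

*Step 3: the cost of rejection.* We bound $\Delta=\eta^{-1}E[(S-1)^21_{\rm reject}]$. Put $\eta'=\delta^2/10$, and note that $E(S-1)^2=2/m\le C\delta^4$.

If $r\ge\eta'$, then $\Delta\le C\delta^2r/\eta\le C\eta r$.

Suppose that $r<\eta'$, and let $\mathcal E=\{\zeta_{\eta'}\le\eta'\}$. This event is independent of $S$, and $P(\mathcal E^c)\le C/(p\delta^4)$ by Markov's inequality. So $\mathcal E^c$ contributes at most $C/(p\eta)$ to $\Delta$.

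On $\mathcal E$ we have $|S_0-1|\le\eta'$. By (3.6) with $\eta'$ in place of $\eta$, we also have $u\le1+7\eta'$. Lemma 3 gives, for every $\lambda$,

$$Q\ge S_0(1-2\mu_1)+(1-\eta')\mu_2-\eta'\ge D-3\eta' .$$

Where $D\ge\delta^2$, we have $u(D-\delta^2)\le D-\delta^2+7\eta'=D-3\eta'$. Elsewhere (b) is trivial. Thus (b) holds on $\mathcal E$.

Rejection on $\mathcal E$ therefore implies $S<(1+\delta)/M=1/(\tau J)$. This has probability at most $\omega\alpha$ by Lemma 1, and it implies $(S-1)^2\le1$. Altogether, for every value of $r$,

$$\Delta\le C\eta r+\frac{C}{p\eta}+8m^{1/4}\omega\alpha. \tag{3.9}$$

*Step 4: conclusion.* Combine (3.3), (3.8) and (3.9). Since $\Gamma\ge1$ and $\Gamma$ is independent of $\zeta$,

$$ET(\hat\lambda)\le\Big(1+C\eta+\frac{C}{p\eta}\Big)(E\Gamma)\,r+\frac{C_0}{p\eta}+Cm^{1/4}\omega\alpha .$$

Fix $L$ so large that, for all $m\ge1$, the last term is at most $\alpha/2$ and $3\sqrt\omega\le m^{-1/4}/4$. Then $M\le(1+C\delta)J$. Since $J\le2G(J)$ and $E|S-1|\le C\delta$,

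$$E\Gamma\le G(J)+4(M-J)+4M\,E|S-1|\le(1+C\eta)\,G(J).\qquad∎$$

**Corollary.** *The inequalities (1.3) hold for $K_0\le K\le p/4$, with $K_0=16C_0$.*

*Suppose further that $p\to\infty$, $K\to\infty$, $\log K=o(\log p)$ and $m/\log p\to\gamma$. If $0<\gamma<\infty$, then along any sequence of designs $I_*$ and $I^*$ are both asymptotic to $G(J_\gamma)$, where $J_\gamma>1$ solves*

$$\log J_\gamma+\frac1{J_\gamma}-1=\frac2\gamma .$$

*Both tend to 1 if $\gamma=\infty$, and to infinity if $\gamma=0$.*

*Proof.* For the upper bound in (1.3), take $\eta=\max(\delta,2C_0/K)$ in Theorem 2.

For the lower bound, the first factor in Theorem 1 is at least $1-m^{-1/4}/4-\sqrt\alpha\ge1/4$. By Lemma 2,

$$G(J/\tau^2)\ge\frac{J}{2\tau^2}\ge\frac{e^{-2L}}2G(J),\qquad G(J/\tau^2)\ge G(J)-4J(1-\tau^{-2})\ge(1-16Lm^{-1/4})G(J).$$

Cramér's theorem gives $-m^{-1}\log F(1/x)\to h(x)/2$ for each $x>1$. Hence $J\to J_\gamma$ when $0<\gamma<\infty$, and the Lipschitz property of $G$ gives the second assertion. The cases $\gamma=0$ and $\gamma=\infty$ follow from (1.3), (2.1) and Lemma 2. ∎

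**Example 1. Equal eigenvalues.** Here all the $a_i$ have a common value $a\in[0,1]$. So $H(s)=s/(1+s)$ and $G(J)=J$, the largest possible value.

GCV is far from this bound. Take $\beta=0$ and $\sigma=1$. The GCV function is proportional to

$$\{p(1-a)^2S_0+mS\}\big/\{m+p(1-a)\}^2,$$

and is least at $a=(1-S/S_0)_+$. The range risk and maximum likelihood criteria of [6] have the same minimizer. The resulting error is $(S_0-S)_+^2/S_0$, which is convex in $S_0$. By Jensen's inequality and the central limit theorem, its mean is at least

$$E(1-S)_+^2\ge\tfrac14(E|S-1|)^2\ge c/m .$$

Since $r=0$, these three methods violate (1.1) for every $I$ unless $K\ge cp/m$. If $m=\lceil\log^2p\rceil$, they need $K$ of order at least $p/\log^2p$. The rule of Section 2 then has $I\to1$ for any $K\to\infty$ with $K=o(p)$.

**Example 2. Polynomial decay.** Let $d_i=n\,i^{-\kappa}$ with $\kappa>1$, the rate of decay in Example 2 of [6]. Take the limit in the Corollary with $0<\gamma<\infty$. We show that $I^*\to1$ if and only if

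$$\gamma\ \ge\ \gamma_\kappa=2\Big/\Big\{\log\frac{2\kappa}{\kappa+1}-\frac{\kappa-1}{2\kappa}\Big\}. \tag{3.10}$$

For smaller $\gamma$, both $I_*$ and $I^*$ have a limit greater than 1.

Put $\phi(t)=1/(1+t^\kappa)$ and $x=p\lambda^{1/\kappa}$, so that $a_i=\phi(ix/p)$. Because $\phi$ is monotone, $\mu_k$ differs by at most $1/p$ from $\bar\mu_k=x^{-1}\int_0^x\phi^k$. Hence

$$\frac1{G(J_\gamma)}\to\inf_{x}\Big\{1-2\bar\mu_1+\frac{J_\gamma}{J_\gamma-1}\bar\mu_2\Big\}.$$

This limit is at most 1. It equals 1 exactly when $\inf_x\bar\mu_2/\bar\mu_1\ge2(1-1/J_\gamma)$.

Integrating the identity $t\phi'=-\kappa\phi(1-\phi)$ by parts gives

$$\bar\mu_2=(1-1/\kappa)\bar\mu_1+\phi(x)/\kappa .$$

Since $\phi(x)/\bar\mu_1\to0$ as $x\to\infty$, the infimum of $\bar\mu_2/\bar\mu_1$ is $1-1/\kappa$. The condition is therefore $J_\gamma\le2\kappa/(\kappa+1)$, which is (3.10).

Numerically, $\gamma_2\approx53.1$ and $\gamma_4\approx21.1$. With equal eigenvalues, by contrast, no finite $\gamma$ suffices.

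## 4. Principal Components and Nested Subsets

The bounds apply to some of the other model-building methods considered in [6]. Let $\Pi$ be the projection on the range of $X$.

**Theorem 3.** *Let $\{A(\nu)\}$ be a closed family of commuting symmetric matrices with $0\le A(\nu)\le\Pi$. Suppose that it is totally ordered in the nonnegative definite ordering and contains $0$ and $\Pi$. Then Theorems 1 and 2 and the Corollary hold, with $r$, $G$, $I_*$, $I^*$ and the rule defined from this family.*

*Proof.* In a common eigenbasis of the range of $X$, the family is a compact, coordinatewise ordered set of vectors $(a_i)\in[0,1]^p$. It contains the all-zero and the all-one vector. No other property of ridge regression was used in the proofs. Gaps in the family are filled by the segments added in Lemma 3. Rice's criterion attains its minimum because $Q\ge\min_iz_i^2/(4p)$ whenever $\mu_1\le1/2$. ∎

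For principal components, or for a nested sequence of subsets running from the empty model to the full one, $\mu_1=\mu_2$. The expression minimized in (1.2) is then linear in $\mu_1$, and

$$G(J)=\max(1,\,J-1).$$

This is the smallest value that Lemma 2 allows. In the limit of the Corollary, $I^*\to1$ exactly when $J_\gamma\le2$, that is, when

$$\gamma\ge\frac{2}{\log2-1/2}\approx10.35 .$$

This number is also the limit of $\gamma_\kappa$ as $\kappa\to\infty$.

## 5. An Example That Attains the Error Term

Since $S$ has relative error of order $m^{-1/2}$, one might expect that order in (1.3). We show that $m^{-1/4}$ is correct for $I^*$.

The use of two nearly tied candidates against selection rules is familiar from the theory of aggregation [8]. Here the tie must occur along a single ridge path, and it is broken by a change of variance that the data cannot reliably detect. Arlot and Bach [1, Remark 7] anticipated that an error in the variance is most costly when $\mu_2$ is comparable to $\mu_1^2$, as it is at one of our two candidates.

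**Theorem 4.** *For every sufficiently large $m$, and every $p$ sufficiently large in terms of $m$, there is a design of rank $p$ with $n=p+m$ such that*

$$I^*(X,p/m)\ge1+m^{-1/4}/300 .$$

For $K=p/m$, (2.1) gives $G(J)\le J=1+O(\sqrt{(\log m)/m})$. When $p\ge m^2$, the other error terms in (1.3) are $O(m^{-1/2})$. So the term $m^{-1/4}$ in the upper bound cannot be replaced by one of smaller order. We make no such claim for $I_*$.

*Proof.* Put $d=m^{-1/4}$, so that $\alpha=d^4$, and write $\lambda$ for $n\lambda$. Let $q\in[4,6]$, to be chosen below. Let $X^TX$ have first eigenvalue 1, then $\lfloor qd^2p\rfloor$ eigenvalues equal to $1/d$, and all remaining eigenvalues equal to $d$. As $p\to\infty$, $\mu_k$ tends uniformly to

$$\bar\mu_k(\lambda)=\frac{qd^2}{(1+d\lambda)^k}+(1-qd^2)\Big(\frac d{d+\lambda}\Big)^k .$$

For $0\le v\le d^2$, let $\mathbb P_v$ be the model with $\sigma^2=1-v$ and $\theta\sim\mathcal N(\theta^0,vI_p)$, where $\theta^0=(d\sqrt{8p},0,\dots,0)^T$. The loss $T(\lambda)$ is a linear combination, with bounded coefficients, of the sums of $\theta_i^2/p$, $\theta_i\xi_i/p$ and $\xi_i^2/p$ over the three blocks. Each of these sums converges in mean. Hence $\mathbb E_v\sup_\lambda|T-\ell_v|\to0$ as $p\to\infty$, where

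$$\ell_v(\lambda)=\frac{8d^2\lambda^2}{(1+\lambda)^2}+\bar\mu_2(\lambda)+v\{1-2\bar\mu_1(\lambda)\}.$$

We first choose $q$ so that $\bar\ell=\ell_{d^2/2}$ has two separated global minimizers. Let

$$\psi=\bar\ell/d^2-\tfrac12,\qquad f(\lambda)=\frac{8\lambda^2}{(1+\lambda)^2}+\frac1{\lambda^2}.$$

For small $d$ we have $\psi\ge14$ on $[0,1/4]$. Uniformly on $[1/4,\infty]$,

$$\psi(\lambda)=f(\lambda)+q(1+d\lambda)^{-2}+O(d).$$

The derivative $f'$ has the sign of $8\lambda^4/(1+\lambda)^3-1$. So $f$ decreases to $f(1)=3$ and then increases to $f(\infty)=8$, with $f(2)>3.8$ and $f(3)>4.6$.

As $d\to0$, uniformly in $q$, the minima of $\psi$ over $[0,2]$, $[2,3]$ and $[3,\infty]$ therefore tend to $3+q$, $f(2)+q$ and $8$ respectively. To see the last of these, split the interval at $d^{-1/2}$ and note that $f(3)+q>8$ and $\psi(\infty)=8$.

For small $d$, the first minimum is below the third at $q=4$ and above it at $q=6$. It is always below the second. By continuity there is a $q$ for which $\bar\ell$ has global minimizers $\lambda'\le2$ and $\lambda''\ge3$. For these,

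$$\bar\mu_1(\lambda')-\bar\mu_1(\lambda'')\ge\frac{(1-6d^2)\,d}{(d+2)(d+3)}\ge\frac d7 .$$

It follows that, for every $\lambda$,

$$\begin{aligned}\ell_0(\lambda)+\ell_{d^2}(\lambda)=2\bar\ell(\lambda)&\ge\bar\ell(\lambda')+\bar\ell(\lambda'')\\&=\ell_{d^2}(\lambda')+\ell_0(\lambda'')+d^2\{\bar\mu_1(\lambda')-\bar\mu_1(\lambda'')\}\\&\ge\min\ell_0+\min\ell_{d^2}+d^3/7 .\end{aligned}$$

The law of $z$ is the same under $\mathbb P_0$ and $\mathbb P_{d^2}$. The Kullback–Leibler divergence between the two laws of $y$ is therefore

$$\tfrac m2\{-d^2-\log(1-d^2)\}\le\tfrac12md^4=\tfrac12 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. Integrate the lower bound on $\ell_0+\ell_{d^2}$ against the minimum of the two densities. For any rule $\hat\lambda$ this gives

$$\sum_{v\in\{0,d^2\}}\mathbb E_v\{\ell_v(\hat\lambda)-\min\ell_v\}\ge d^3/14. \tag{5.1}$$

Now suppose that $\hat\lambda$ satisfies (1.1), where we may assume $I\le2$. Average (1.1) over $\theta$ and use $\min\ell_v\le\ell_v(\infty)\le9d^2$. Each term in (5.1) is then at most $9d^2(I-1)_++d^4+o(1)$ as $p\to\infty$, uniformly over such rules. Thus

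$$18d^2(I-1)_+\ge d^3/14-2d^4-o(1).$$

This gives $I\ge1+d/300$ when $d$ is small and $p$ is large. ∎

## REFERENCES

[1] Arlot, S. and Bach, F. (2009), Data-driven calibration of linear estimators with minimal penalties, arXiv:0909.1884 (extended version).

[2] Baraud, Y., Giraud, C. and Huet, S. (2009), Gaussian model selection with an unknown variance, Ann. Statist. 37, 630–672.

[3] Bellec, P. C. and Yang, D. (2019), The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517.

[4] Brown, L. D. and Low, M. G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24, 2524–2535.

[5] Giraud, C., Huet, S. and Verzelen, N. (2012), High-dimensional regression with unknown variance, Statist. Sci. 27, 500–518.

[6] Golub, G. H., Heath, M. and Wahba, G. (1977), Generalized cross-validation as a method for choosing a good ridge parameter, Technical Report 491, Department of Statistics, University of Wisconsin; Technometrics 21 (1979), 215–223.

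[7] Golubev, Yu. (2011), Adaptive spectral regularizations of high dimensional linear models, arXiv:1112.5890.

[8] Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008), Learning by mirror averaging, Ann. Statist. 36, 2183–2206.

[9] Kneip, A. (1994), Ordered linear smoothers, Ann. Statist. 22, 835–866.

[10] Li, K.-C. (1986), Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, Ann. Statist. 14, 1101–1112.

[11] Mallows, C. L. (1973), Some comments on $C_p$, Technometrics 15, 661–675.

[12] Rice, J. (1984), Bandwidth choice for nonparametric regression, Ann. Statist. 12, 1215–1230.

[13] Verzelen, N. (2012), Minimax risks for sparse regressions: ultra-high dimensional phenomenons, Electron. J. Statist. 6, 38–90.
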